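# A conservation law for correlation transfer in neural oscillators at arbitrary noise strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how two identical, uncoupled phase oscillators turn a shared fraction $c$ of their white-noise input into correlated spikes, without assuming that the noise or $c$ is small. The models are smooth. Their phase-resetting curve vanishes at the spike and has only zeros of finite order, at which the drift is positive. We prove the identity $\rho_\infty+(1-c)\Sigma=1$, where $\rho_\infty$ is the long-timescale spike count correlation and $\Sigma$ is a weighted cycle average of phase coincidence relative to chance. Any two models therefore rank in opposite orders for these two measures. The normalized zero-lag spike correlogram obeys the same law up to an explicit factor when the Lyapunov exponent per spike is small enough. We also prove a sharp bound on the linear correlation gain, and establish the Type I vs. Type II ordering of $\rho_\infty$ and $\Sigma$ at every noise strength for $0<c\le 1/3$. Finally, for models without rotational symmetry, we determine the spike count correlation as $c\to1$, uniformly over windows bounded away from zero.

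## 1 Introduction

Neurons that share inputs tend to fire together, and the resulting correlations can limit what a population encodes [1]. How much input correlation survives spike generation depends on the dynamics of the cell [2]. It also depends on how long the observer counts. The usual measure is

$$\rho_T=\frac{\operatorname{Cov}(n_1,n_2)}{\sqrt{\operatorname{Var}(n_1)\operatorname{Var}(n_2)}},$$

where $n_i$ counts the spikes of cell $i$ in a window of length $T$.

Barreiro, Shea-Brown and Thilo [3] found that these two dependences interact. Oscillators with a Type II phase-resetting curve (PRC) synchronize more strongly under common noise than those with a Type I PRC [4, 5]. Yet over long windows, the Type I oscillators are the more correlated.

Is this reversal a feature of two particular curves, or is it forced? The analysis in [3] is to first order in the input correlation $c$. Abouzeid and Ermentrout [6], using the averaged phase-difference density of [5, 7], treat all $c$ to leading order in weak noise. Outside these regimes there are numerical studies [4, 8, 9], results for Gaussian threshold-crossing models [10], and an expression for count correlation through waiting times between the two cells' spikes [11].

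Here we show that, for the phase models of Section 2, a reversal is forced at every noise strength and every $0<c<1$. It follows from the conservation law

$$\rho_\infty+(1-c)\,\Sigma=1, \tag{1}$$

where $\Sigma$ measures how much more often than chance the phases coincide, averaged over the cycle (Theorem 1). The weak-noise limit of (1) can be read off from the formulas of [6], which is the closest earlier work.

We first prove (1). We then bound the correlation gain of [3] in terms of Lyapunov exponents (Theorem 2), and compare Type I with Type II models at all noise strengths for $c\le1/3$. Next we turn to finite windows. Theorem 3 bounds the error made by replacing $\Sigma$ with zero-lag spike synchrony. Theorem 4 gives $\rho_T$ as $c\to1$, at any fixed noise strength, for models without rotational symmetry and windows bounded away from zero.

## 2 Oscillator models and measures of correlation

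### 2.1 Phase models

We consider the Stratonovich equations

$$d\theta_i=F(\theta_i)\,dt+\sigma Z(\theta_i)\circ dW_i,\qquad W_i=\sqrt{1-c}\,B_i+\sqrt c\,B_0,\qquad i=1,2. \tag{2}$$

The $B_j$ are independent Brownian motions, $\sigma>0$, and $0\le c<1$. Except in Section 3.4, we always assume:

**(A)** $F$ and $Z$ are smooth and $2\pi$-periodic, $Z(0)=0$, every zero of $Z$ has finite order, and $F>0$ at every zero of $Z$.

A spike occurs when $\theta_i$ passes a multiple of $2\pi$, which by (A) happens only in the forward direction. The models of [3] have constant $F=\omega>0$, with $Z=1-\cos\theta$ (Type I), $Z=-\sin\theta$ (Type II), or a convex combination of these. Since $F$ may change sign, (A) also allows excitable cells.

Repeated brackets of $Z(\theta_i)\partial_i$ with the drift span the tangent space. Hörmander's theorem [12] therefore gives smooth transition densities, both for one cell and for the pair.

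For large $k$ we have $F+kZ^2>0$. Hence the two phases can be steered independently to any point $\theta_*$ with $Z(\theta_*)\neq0$, and held there. By the support theorem, $(\theta_*,\theta_*)$ lies in the support of every stationary law. Distinct ergodic laws of a strong Feller process have disjoint supports, so the stationary law is unique.

We write $p_c$ for its smooth density and $p$ for the single-cell density. Expectations are stationary unless we say otherwise. Constants $C,\kappa>0$ may depend on the cell, but not on $c$.

### 2.2 A phase that advances uniformly on average

Let $p^*$ be the stationary density of one cell when $F$ is replaced by $-F$. Constancy of the two probability fluxes gives

$$Fp-\tfrac{\sigma^2}{2}Z(Zp)'=\nu,\qquad Fp^*+\tfrac{\sigma^2}{2}Z(Zp^*)'=\nu, \tag{3}$$

where $\nu>0$ is the firing rate. To see that the constants agree, multiply the equations by $p^*$ and $p$ respectively, subtract, and integrate. Both densities are strictly positive, because at a zero the derivative would vanish too, contradicting (3).

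Set $x=\int_0^\theta p^*$. This is the mean-return-time phase of [13, 14]. By (3) and Itô's formula,

$$dx_i=\nu\,dt+\zeta(x_i)\,dW_i,\qquad \zeta(x)=\sigma Z(\theta)p^*(\theta). \tag{4}$$

Here $\zeta$ is smooth and 1-periodic, and $n_i=\lfloor x_i(T)\rfloor-\lfloor x_i(0)\rfloor$. Counts thus differ from phase increments by less than one. Writing $\zeta_i=\zeta(x_i)$ and $V(T)=\operatorname{Var}(n_i)$, we obtain

$$D:=\lim_{T\to\infty}\frac{V(T)}{T}=E\zeta^2,\qquad \rho_\infty:=\lim_{T\to\infty}\rho_T=\frac{c\,E[\zeta_1\zeta_2]}{D}. \tag{5}$$

Each spike train is a renewal process, so $D=\nu\,CV^2$, where $CV$ is the coefficient of variation of its intervals.

Adding an input $\mu Z$ to $F$ adds $\mu\zeta/\sigma$ to the drift in (4), so $\sigma\,d\nu/d\mu=E\zeta$. The *correlation gain* of [2, 3] is therefore

$$S=\frac{\sigma^2(d\nu/d\mu)^2}{\nu\,CV^2}=\frac{(E\zeta)^2}{E\zeta^2}. \tag{6}$$

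Such single-cell martingale formulas are known; see [15] for a general treatment.

### 2.3 Measuring synchrony

The *coincidence ratio*

$$R(\theta)=\frac{p_c(\theta,\theta)}{p(\theta)^2}$$

does not depend on the phase coordinate, and it equals 1 for independent cells. At the spike phase it is the normalized zero-lag correlogram. Precisely (Appendix A.1),

$$\rho_T=\nu T\,(R(0)-1)+o(T)\qquad\text{as } T\to0. \tag{7}$$

We define the *synchrony* to be the cycle average

$$\Sigma=\int_0^{2\pi}R(\theta)\,w(\theta)\,d\theta,\qquad w=\frac{\sigma^2Z^2p^2p^*}{D}.$$

The weight $w$ depends only on the single cell, and Theorem 1 shows that it has integral one.

From now on, densities and primes refer to $x\in\mathbb R/\mathbb Z$ unless another coordinate is named. In this coordinate,

$$\Sigma=\frac1D\int_0^1\zeta(x)^2p_c(x,x)\,dx.$$

A second measure of synchronization is the rate $\gamma$ at which nearby trajectories converge under identical input. This is minus the Lyapunov exponent [16, 17]. Let $\gamma^*$ be the same rate for the *mirror model*, with coefficients $F(-\theta)$ and $Z(-\theta)$. For the family in [3], each PRC is a translate of its mirror image, so $\gamma^*=\gamma$.

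We will also use the coordinate $y=\int_0^xp$. In it the stationary law is uniform and the noise coefficient is $h=\zeta p$.

**Lemma 1.** *Put $s=\sqrt p$, $m=\zeta s$ and $Q=m'^2+m^2s'^2/s^2$. Then*

$$2\gamma=E\zeta'^2=\int Q\,dx=\int\Big(\frac{dh}{dy}\Big)^2dy,\qquad 2\gamma^*=\int\zeta'^2\,dx=\int\frac{Q}{s^2}\,dx.$$

*In particular, $\gamma$ and $\gamma^*$ are positive.*

*Proof.* The logarithm of the derivative of the flow (4) has differential $\zeta'dW-\frac12\zeta'^2dt$, so $2\gamma=E\zeta'^2$. The flux equation $\nu p-\frac12(\zeta^2p)'=\nu$ reads

$$mm'=\nu(s^2-1). \tag{8}$$

Hence $mm's'/s$ and $mm's'/s^3$ are derivatives of periodic functions, and they integrate to zero. Now expand

$$\zeta'^2p=(m'-ms'/s)^2,\qquad (dh/dy)^2dy=(m'+ms'/s)^2dx.$$

This gives the expressions for $\gamma$, and also $\int\zeta'^2=\int Q/s^2$.

Up to reflection, the mirror model is the model with drift $-F$. Its stationary law is uniform in $x$, and its noise coefficient there is $\zeta$. The last expression for $\gamma$, applied to this model, gives $2\gamma^*=\int\zeta'^2$. ∎

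The expression in terms of $h$ is a case of the Fisher information formula for Lyapunov exponents [18].

## 3 Correlation over long timescales

### 3.1 The conservation law

**Theorem 1.** *Assume (A). Then $w$ is a probability density, and for every $\sigma>0$ and $0\le c<1$,*

$$\rho_\infty+(1-c)\,\Sigma=1.$$

*In particular, of any two models with the same $c$, the one with larger $\rho_\infty$ has smaller $\Sigma$.*

*Proof.* By (4), the difference $\Delta=x_2-x_1$ is a martingale with quadratic variation rate

$$q=\zeta_1^2+\zeta_2^2-2c\,\zeta_1\zeta_2.$$

By (5), the mean of this rate is

$$\delta:=Eq=2D(1-\rho_\infty).$$

Stationarity and Itô's formula give $E[q\,G''(\Delta)]=0$ for every smooth periodic $G$. Every smooth periodic function of mean zero is such a $G''$. Thus the law of $\Delta$ modulo 1, weighted by $q$, is uniform:

$$E[q\,g(\Delta)]=\delta\int_0^1g\qquad\text{for all bounded measurable periodic } g. \tag{9}$$

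Since $p_c$ is continuous, it follows that $\int (q\,p_c)(x,x+a)\,dx=\delta$ for every $a$. On the diagonal $q=2(1-c)\zeta^2$, so taking $a=0$ gives

$$2(1-c)D\,\Sigma=2D(1-\rho_\infty).$$

Finally, at $c=0$ we have $R\equiv1$ and $\rho_\infty=0$, so $\int w=1$. ∎

An equivalent form is $c-\rho_\infty=(1-c)(\Sigma-1)$. Input correlation that is missing from the counts reappears as synchrony above chance, at an exchange rate that does not depend on the cell.

### 3.2 Bounds on the correlation gain

The bound $S\le1$ is the fluctuation–response inequality [19]. We now give a lower bound, which says that a cell can have low gain only if it, or its mirror image, synchronizes quickly.

**Theorem 2.** *Assume (A). For every $\sigma>0$ and $0\le c<1$,*

$$Sc\le\rho_\infty\le Sc+(1-S)c^2, \tag{10}$$

*and*

$$S\ \ge\ 1-\frac{\sqrt{\gamma\gamma^*}}{2\pi^2\,\nu\,CV^2}. \tag{11}$$

*The constant $2\pi^2$ is optimal. Equality in (11) is approached as $\sigma\to0$ for every model in the family of [3].*

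*Proof.* The bounds (10) are a standard application of Mehler's formula [12]. This states that a square-integrable functional $H$ with Wiener chaos components $H_k$ satisfies

$$E[H(W_1)H(W_2)]=\sum_kc^k\|H_k\|_2^2.$$

Start the cells independently from $p$. Let $N_i=\int_0^T\zeta_i\,dW_i$ and $H(W_i)=E[N_i\mid W_i]$. Then $E[N_1N_2]=E[H(W_1)H(W_2)]$, $H_0=0$, and $\|H\|_2^2\le DT$. Testing against deterministic Wiener integrals gives $H_1=(E\zeta)W(T)$, so $\|H_1\|_2^2=SDT$. Thus $E[N_1N_2]/(DT)$ lies between the bounds in (10). It tends to $\rho_\infty$ because the pair has a unique stationary law.

For (11), use the notation of Lemma 1 and consider the closed plane curve

$$z=m\,e^{2i\arctan s}=m\,\frac{(1+is)^2}{1+s^2},\qquad\text{with parameter}\quad d\tau=\frac{1+s^2}{2}\,dx.$$

The parameter $\tau$ has period one. By (8), $\int m^k(s^2-1)\,dx=0$ for $k=1,2$. Therefore

$$\int z\,d\tau=i\int ms\,dx=iE\zeta,\qquad \int|z|^2d\tau=\int m^2dx=D.$$

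Since $2/(1+s^2)\le1/s$, we have $|z'|^2\le Q$. Wirtinger's inequality, Cauchy–Schwarz and Lemma 1 now give

$$4\pi^2D(1-S)\le\int\Big|\frac{dz}{d\tau}\Big|^2d\tau=\int\frac{2|z'|^2}{1+s^2}\,dx\le\int\frac Qs\,dx\le2\sqrt{\gamma\gamma^*}.$$

Optimality is checked in Appendix A.2. ∎

### 3.3 Type I vs. Type II at every noise strength

**Corollary 1.** *Take a Type I and a Type II model, each with arbitrary $\omega,\sigma>0$. For $0<c\le1/3$,*

$$\rho_\infty^{\rm I}>\rho_\infty^{\rm II}\qquad\text{and}\qquad\Sigma^{\rm I}<\Sigma^{\rm II}.$$

This covers all the positive input correlations simulated in [3].

*Proof.* For Type II, $p$ and $p^*$ are $\pi$-periodic in $\theta$, while $Z(\theta+\pi)=-Z(\theta)$. So $S=0$, as found in [3], and (10) gives $\rho_\infty^{\rm II}\le c^2$. By (10) and Theorem 1, it suffices to show that $S>1/3$ for Type I.

Substitute $v=-\cot(\theta/2)$ and rescale $v$ and time. The Type I model becomes $dv=(v^2+\beta)\,dt+\sqrt2\,dW$ with $\beta>0$. In this coordinate the integrable solutions of (3) are

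$$p^*(v)=p(-v)=\nu\int_0^\infty\exp\Big(-\int_{v-t}^v(u^2+\beta)\,du\Big)dt.$$

The inner integral equals $t(v-t/2)^2+t^3/12+\beta t$. Put $I_k=\int_0^\infty t^ke^{-t^3/12-\beta t}dt$. Then

$$1=\nu\sqrt\pi\,I_{-1/2},\qquad\int pp^*dv=\nu^2\sqrt\pi\,I_{1/2},\qquad\max p^*\le\nu I_0.$$

The two equalities follow by Gaussian integration in $v$. For the second, first join the two adjacent intervals of integration in $u$.

Since $\zeta=\sqrt2\,p^*$, equation (6) yields

$$S=\frac{(\int pp^*)^2}{\int p\,(p^*)^2}\ge\frac{\int pp^*}{\max p^*}\ge\frac{I_{1/2}}{I_{-1/2}I_0}.$$

Let $U$ have survival function $e^{-t^3/12-\beta t}$, so that $I_k=EU^{k+1}/(k+1)$. The last ratio is $EU^{3/2}/(3\,EU^{1/2}\,EU)$. It exceeds $1/3$ because $U$ and $U^{1/2}$ have positive covariance. ∎

### 3.4 An inequality for oscillator networks

In higher dimensions, equal phases need not mean equal states. The conservation law then becomes an inequality. The setting below is suited to networks of phase oscillators, such as those whose reliability is studied in [20].

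Here and later we set $\epsilon=\sqrt{1-c^2}$ and write $W_2=cW_1+\epsilon B$, with $B$ independent of $W_1$.

**Proposition 1.** *Let $X$ solve an Itô equation with smooth coefficients on a torus, driven by a vector Brownian motion, with a unique stationary law. Suppose that a smooth circle-valued phase satisfies $dx=\nu\,dt+\zeta(X)\cdot dW$, with $D=E|\zeta|^2>0$. Suppose also that spike counts differ from its increments by a bounded amount. Then, for every stationary pair and every arc $I$ of positive length,*

$$\rho_\infty+(1-c)\,\frac{E\big[|\zeta_1|^2+|\zeta_2|^2;\ \Delta\in I\big]}{2D|I|}\le1.$$

*Suppose further that, for some $t_0>0$ and $0<a\le1$, any two solutions with identical input and deterministic initial states satisfy*

$$E\operatorname{dist}(X(t_0),\tilde X(t_0))^a\le\tfrac12\operatorname{dist}(X(0),\tilde X(0))^a.$$

*Then $1-\rho_\infty\ge\kappa\sqrt{1-c}$.*

*Proof.* The derivation of (9) is unchanged, and $q\ge(1-c)(|\zeta_1|^2+|\zeta_2|^2)$. This proves the first claim.

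By Gronwall's inequality, replacing $W_2$ by $W_1$ on $[0,t_0]$ changes $X_2(t_0)$ by $O(\epsilon)$ in $L^2$. Stationarity and the contraction hypothesis then give $E\operatorname{dist}(X_1,X_2)^a\le C\epsilon^a$. Take $I$ to be the set of points within $A\epsilon$ of zero, with $A$ large and independent of $c$. By Markov's inequality, the expectation in the first claim is at least $D$. Hence $1-\rho_\infty\ge(1-c)/(4A\epsilon)$. ∎

## 4 Correlation over finite timescales

### 4.1 Very short windows

A downstream coincidence detector sees $R(0)$ rather than the average $\Sigma$. The next estimate compares them, with a universal constant that stays bounded as $c\to1$.

**Theorem 3.** *Assume (A), and put $\eta=8c\gamma/\nu$. Then $\min R\ge(1-\eta)\max R$. Consequently, if $\eta<1$,*

$$1-\eta\ \le\ \frac{(1-c)R(0)}{1-\rho_\infty}\ \le\ \frac1{1-\eta}. \tag{12}$$

*Proof.* We work in the coordinate $y$, with primes and $L^2$ norms taken in $y$. The single-cell forward operator is $\mathcal Af=-\nu f'+\frac12(h^2f')'$. The pair density $u(y_1,y_2)$ solves

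$$(\mathcal A_1+\mathcal A_2)u+c\,\partial_1\partial_2\big(h(y_1)h(y_2)u\big)=0,$$

and $R(y)=u(y,y)$. By symmetry, on the diagonal we have $\partial_iu=R'/2$ and $\partial_i^2u=R''/2-\partial_1\partial_2u$. With $j=\nu R-\frac12h^2R'$, the equation on the diagonal becomes

$$j'=c\,(h'^2R+hh'R')-(1-c)\,h^2\,\partial_1\partial_2u.$$

Two cells started at the same point are independent and identically distributed given $B_0$. For them, $E[f(y_1)f(y_2)]\ge0$ at all times. Time averaging shows that $u$ is a positive semidefinite kernel, so $\partial_1\partial_2u\ge0$ on the diagonal. Hence

$$j'\le c\,(h'^2R+hh'R'). \tag{13}$$

Multiply by $R$ and integrate by parts to get

$$\tfrac12\|hR'\|^2\le\|h'R\|^2+\|h'R\|\,\|hR'\|.$$

Thus $\|hR'\|\le3\|h'R\|\le3\|h'\|\max R$. Returning to (13) and using Lemma 1,

$$\max j-\min j\le\int(j')^+\le4c\,\|h'\|^2\max R=8c\gamma\max R.$$

At a maximum or minimum of $R$ we have $j=\nu R$, which proves the first claim. Both $R(0)$ and $\Sigma$ lie between $\min R$ and $\max R$, so (12) follows from Theorem 1. ∎

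This gives a criterion for a reversal in the spike trains themselves. Suppose two models have the same $c$, satisfy $\eta_A,\eta_B<1$, and

$$1-\rho_\infty^A<(1-\eta_A)(1-\eta_B)(1-\rho_\infty^B).$$

Then $A$ is more correlated over long windows. By (7) and (12), $B$ is more correlated over sufficiently short windows with equal expected spike counts.

### 4.2 Longer windows, for strongly correlated input

We now take $c\to1$ with $\sigma$ fixed. We need to exclude rotational symmetry, which would allow the cells to lock at a nonzero phase difference:

**(B)** The least period of $\zeta$ is 1.

For constant $F$, this holds whenever $Z$ has least period $2\pi$, and so it holds for every model in [3]. Indeed, a translation preserving $\zeta$ also preserves the Stratonovich drift $\nu-\frac12\zeta\zeta'$. It is therefore a rotation in $\theta$ that preserves $Z$.

For a single stationary cell, define

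$$J_t=\exp\Big(\int_t^0\zeta'\,dW-\tfrac12\int_t^0\zeta'^2\,dt'\Big),\qquad M=\int_{-\infty}^0J_t^2\,\zeta(x(t))^2\,dt.$$

The variable $M$ is the squared sensitivity of the present phase to past input. It is positive, and it is finite because $|t|^{-1}\log J_t\to-\gamma$.

**Theorem 4.** *Assume (A) and (B), fix $\sigma>0$, and let $L=\log\frac1{1-c}$. As $c\to1$,*

$$1-\rho_\infty\sim K\sqrt{1-c},\qquad K=\frac{E[\zeta(x(0))^2M^{-1/2}]}{2\sqrt\pi\,D},\qquad 0<K\le\sqrt{\frac{\gamma}{2\pi D}}. \tag{14}$$

*Moreover, for each $T_0>0$, uniformly in $T\ge T_0$,*

$$1-\rho_T=(1-\rho_\infty)\,\frac{D}{V(T)}\Big[T+\frac{L}{\gamma^*}+O\big(\sqrt{T+L}\big)\Big]. \tag{15}$$

In the weak-noise limit, the square root is visible in the formulas of [6]. Power-law tails of the phase difference were discussed in [17]. We use the following rigorous tail bound, proved in Appendix A.3. At a single time, we represent $\Delta$ in $[-\frac12,\frac12)$.

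**Lemma 2.** *Under (A) and (B), for $c$ near 1 and all $r>0$,*

$$\kappa\epsilon\le\delta\le C\epsilon,\qquad P(|\Delta|>r)\le C\epsilon/r,\qquad E\Delta^2\le C\delta.$$

*Proof of Theorem 4.*

**Step 1: long windows.** By Lemma 2, the laws of $(x_1,\Delta/\epsilon)$ are tight. By continuous dependence on coefficients (see (21), with $r=\epsilon$), every limit is stationary for

$$dx=\nu\,dt+\zeta(x)\,dW,\qquad dY=\zeta'(x)Y\,dW+\zeta(x)\,dB.$$

For a stationary solution, variation of constants gives

$$Y(0)=J_tY(t)+\int_t^0J_{t'}\zeta(x(t'))\,dB(t').$$

The first term tends to zero in probability as $t\to-\infty$. Given $x$ and $W$, the second is centered Gaussian, with variance increasing to $M$. So the limit law is unique: it is that of $(x(0),\sqrt M\,\mathcal G)$, with $\mathcal G$ an independent standard normal variable.

For continuous, compactly supported $g$, equation (9) gives

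$$\frac\delta\epsilon\int g=E\big[g(\Delta/\epsilon)\,q/\epsilon^2\big]\longrightarrow E\big[g(Y)(\zeta'^2Y^2+\zeta^2)\big].$$

Hence $\ell=\lim\delta/\epsilon$ exists, and it is positive by Lemma 2. For almost every real $a$,

$$\ell=E\big[(\zeta'^2a^2+\zeta^2)(2\pi M)^{-1/2}e^{-a^2/2M}\big].$$

Let $a\to0$. The first summand is at most $C|a|$, and the second converges monotonically. Thus $\ell=E[\zeta^2(2\pi M)^{-1/2}]$. Since $1-\rho_\infty=\delta/2D$ and $\epsilon\sim\sqrt{2(1-c)}$, this gives the formula for $K$.

Viewed as a stationary process, $M$ satisfies $dM=2\zeta'M\,dW+(\zeta'^2M+\zeta^2)\,dt$. Therefore

$$d\log M=2\zeta'\,dW+(\zeta^2/M-\zeta'^2)\,dt.$$

Integrate, divide by time, and apply the ergodic theorem to get $E[\zeta^2/M]=2\gamma$. Cauchy–Schwarz gives $E[\zeta^2M^{-1/2}]\le\sqrt{2\gamma D}$, which completes (14).

**Step 2: the rounding error, averaged over thresholds.** With braces denoting fractional parts, put

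$$\xi_z=\{x_1-z\}-\{x_2-z\},\qquad\Pi(z)=E\xi_z^2.$$

The function $\Pi$ is smooth because $p_c$ is. Choose lifts with $\Delta_+=x_2-x_1\in[0,1)$. Then $\xi_z=1-\Delta_+$ for $z$ in the arc $(x_1,x_2]$, and $\xi_z=-\Delta_+$ elsewhere. For smooth periodic $\phi$ it follows that

$$\int_0^1\phi(z)\,\xi_z^2\,dz=(1-2\Delta_+)\int_{x_1}^{x_2}\phi+\Delta_+^2\int_0^1\phi. \tag{16}$$

The right side is $\phi(x_1)|\Delta|+O(\Delta^2)$; for $\Delta<0$, exchange the two cells to see this. Also $q=\zeta'(x_1)^2\Delta^2+O(|\Delta|^3+\epsilon^2)$. Taking $\phi=\zeta'^2$, and using Lemma 2 and (9), we obtain

$$\int\zeta'^2\,\Pi=E\big[q/|\Delta|;\ |\Delta|>\epsilon\big]+O(\delta)=\delta L+O(\delta). \tag{17}$$

**Step 3: the position of the threshold matters little.** Let $\phi$ have mean zero, and call the right side of (16) $H(x_1,x_2)$. This function is continuous on the torus and smooth off the diagonal. Near the diagonal it is $\phi(x_1)|\Delta|$ plus a piecewise smooth $C^1$ function.

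Write $\phi_i=\phi(x_i)$. Off the diagonal, the generator of the pair sends $H$ to

$$\int\big(\nu\phi+\tfrac12\zeta^2\phi'\big)'\,\xi_z^2\,dz-(\phi_1+\phi_2)q-(\phi_2-\phi_1)(\zeta_2^2-\zeta_1^2).$$

The kink adds $q\phi$ times the Dirac mass at $\Delta=0$. The resulting distribution integrates to zero against the smooth stationary density $p_c$. Setting $j=\nu\Pi-\frac12\zeta^2\Pi'$ and integrating by parts gives

$$-\int\phi\,j'=E[(\phi_1+\phi_2)q]+E[(\phi_2-\phi_1)(\zeta_2^2-\zeta_1^2)]-2(1-c)\int\phi\,\zeta^2p_c(x,x)\,dx. \tag{18}$$

By approximation, (18) holds for all bounded measurable $\phi$ of mean zero.

Take $\phi(x)=\{x-b\}-\{x-a\}$, which is the indicator of the arc $[a,b)$ minus its length. Then $|\phi|\le1$ and $\phi_2-\phi_1=\xi_a-\xi_b$. In absolute value, the three terms on the right of (18) are bounded as follows:

- the first by $2\delta$;
- the second by $C\sqrt{\delta\max\Pi}$, using Cauchy–Schwarz and Lemma 2;
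- the third by $\delta$, using Theorem 1.

Choose $a$ and $b$ at a maximum and a minimum of $\Pi$, where $j=\nu\Pi$. We find

$$\nu(\max\Pi-\min\Pi)\le3\delta+C\sqrt{\delta\max\Pi}.$$

By (17), $\min\Pi=O(\delta L)$, so $\max\Pi=O(\delta L)$ too. Since $\int\zeta'^2=2\gamma^*$, equation (17) now gives

$$\Pi(0)=\frac{\delta L}{2\gamma^*}+O(\delta\sqrt L). \tag{19}$$

**Step 4: spike counts.** Let $\xi(t)$ be $\xi_0$ at time $t$, and let $N(t)$ be the increment of the unwrapped difference $x_2-x_1$ over $[0,t]$. Then

$$n_2-n_1=N(T)+\xi(T)-\xi(0),\qquad EN(T)^2=\delta T,\qquad E[N(T)\xi(0)]=0.$$

Let $f(x)$ be the expected fractional phase at time $T_0$ of a cell started at $x$. It is smooth because the transition densities are. The conditional mean of $\xi(T)$, given the past up to $T-T_0$, is $f(x_1)-f(x_2)$ evaluated at that time. By Lemma 2, its $L^2$ norm is $O(\sqrt\delta)$.

Cauchy–Schwarz and (19) then give

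$$E[\xi(0)\xi(T)]=O(\delta\sqrt L),\qquad E[N(T-T_0)\,\xi(T)]=O(\delta\sqrt T),$$

$$E\big[(N(T)-N(T-T_0))\,\xi(T)\big]=O(\delta\sqrt L).$$

Therefore

$$E(n_2-n_1)^2=\delta T+2\Pi(0)+O\big(\delta\sqrt{T+L}\big). \tag{20}$$

Substituting (19) and dividing by $2V(T)$ proves (15). ∎

Theorem 4 identifies the timescale that separates short from long windows. For fixed $T$,

$$1-\rho_T\sim\frac{KD}{\gamma^*V(T)}\,\sqrt{1-c}\,\log\frac1{1-c}.$$

For $T=\tau L$ with $\tau>0$ fixed,

$$\frac{1-\rho_T}{\sqrt{1-c}}\longrightarrow K\Big(1+\frac1{\gamma^*\tau}\Big).$$

If two models have $K_A<K_B$ but $K_A/\gamma_A^*>K_B/\gamma_B^*$, these limiting curves cross exactly once, at

$$\tau=\frac{K_A/\gamma_A^*-K_B/\gamma_B^*}{K_B-K_A}.$$

## 5 Summary and discussion

Our question was whether count correlation and synchrony must compete. For phase models satisfying (A), at any noise strength, we found the following.

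1. They satisfy the exact law $\rho_\infty+(1-c)\Sigma=1$. At fixed $c$, no change of PRC, drift or noise amplitude can raise both.
2. When $8c\gamma/\nu<1$, zero-lag spike synchrony obeys the same law up to the factor in (12).
3. The correlation gain has the sharp lower bound (11). The Type I vs. Type II ordering of $\rho_\infty$ and $\Sigma$ holds for $0<c\le1/3$.
4. Under (B), as $c\to1$, the loss of long-window correlation is of order $\sqrt{1-c}$. Fixed windows lose an additional logarithmic factor, and the crossover occurs on the timescale $\log(1/(1-c))/\gamma^*$.

These results also bear on inference. When $\gamma/\nu$ is small, (12) recovers the private input fraction as $1-c\approx(1-\rho_\infty)/R(0)$. This uses only the two spike trains, with no knowledge of the PRC.

Some questions remain open. When $8c\gamma/\nu\ge1$, our exact law concerns the cycle average $\Sigma$, and we have not proved a reversal for $R(0)$ itself. Nor have we proved the Type I vs. Type II ordering at all noise strengths for $c>1/3$. Models with a discontinuous reset, and pairs of unequal cells, lie outside our assumptions.

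## Appendix

### A.1 The short-window limit

In the coordinate $x$ we have $|\zeta(x)|\le C|x|$, and $p(0)=1$ by (8). Start a cell at $-Ta$, with $0<Ta\le1$.

Suppose first that $a\ge2\nu$. A spike by time $T$ requires the martingale $\int\mathbf 1_{[-Ta,0]}(x)\,\zeta\,dW$ to oscillate by at least $Ta/2$. Its quadratic variation is at most $C(Ta)^2T$, so this has probability $O(e^{-\kappa/T})$. The same estimate with $Ta=1$, together with the strong Markov property, shows that multiple spikes contribute negligibly to second moments.

For $a<2\nu$, the rescaled path $x(Tt)/T$ converges to $-a+\nu t$. The spike probability thus tends to $\mathbf 1_{a<\nu}$ for $a\ne\nu$. Integrating against $p_c$ gives

$$E[n_1n_2]=\nu^2T^2p_c(0,0)+o(T^2).$$

Since $En_i=\nu T$ and $V(T)\sim\nu T$, equation (7) follows.

### A.2 Optimality of the gain bound

Let $F=\omega$ and $\sigma\to0$, and work in the coordinate $\theta$. Evaluating (3) at the extrema of $p$ and $p^*$ shows that both tend uniformly to $1/2\pi$. Differentiating (3) and evaluating at the extrema of $p'$ and $(p^*)'$ shows that these derivatives are $O(\sigma^2)$.

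Thus $\zeta(x)/\sigma\to Z(2\pi x)/2\pi$ in $C^1$. With brackets denoting averages over $\theta$,

$$S\to\frac{\langle Z\rangle^2}{\langle Z^2\rangle},\qquad\frac{\sqrt{\gamma\gamma^*}}{2\pi^2D}\to\frac{\langle Z'^2\rangle}{\langle Z^2\rangle}.$$

These limits sum to one whenever $Z$ is a linear combination of $1$, $\cos\theta$ and $\sin\theta$.

### A.3 Proof of Lemma 2

We have $q\le C(\Delta^2+\epsilon^2)$. Applying (9) with $g=1/(\Delta^2+\epsilon^2)$ gives $\delta\le C\epsilon$.

For $\epsilon\le r\le\frac12$, put $\lambda=\epsilon/r$, $x=x_1$ and $Y=\Delta/r$, following $\Delta$ continuously from its initial representative. Then $dY=a\,dW_1+b\,dB$, where

$$a=Y\int_0^1\zeta'(x+urY)\,du-\frac{r\lambda^2}{1+c}\,\zeta(x+rY),\qquad b=\lambda\,\zeta(x+rY), \tag{21}$$

and $c=\sqrt{1-r^2\lambda^2}$. These coefficients extend continuously to $(r,\lambda)\in[0,\frac12]\times[0,1]$. Uniformly in the parameters, they are locally Lipschitz in $(x,Y)$ and have linear growth.

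Choose a continuous $\chi$ with $\mathbf 1_{[-3,3]}\le\chi\le\mathbf 1_{[-4,4]}$. For the solution started at $(x_0,Y_0)$, set

$$G(x_0,Y_0,r,\lambda)=E\int_0^\infty e^{-t}\chi(Y)\,(a^2+b^2)\,dt.$$

This function is continuous. We claim that it is positive on the compact set

$$\mathcal K=\big\{\,|Y_0|\le2,\quad r|Y_0|\le\tfrac12,\quad\max(|Y_0|,\lambda)\ge1\,\big\}.$$

If $G=0$, then $Y$ accumulates no quadratic variation before leaving $[-3,3]$, so it stays equal to $Y_0$. Since $x$ travels around the circle, $a=b=0$ for every value of $x$. The vanishing of $b$ forces $\lambda=0$, and hence $|Y_0|\ge1$. If $r>0$, the vanishing of $a$ makes $rY_0$ a period of $\zeta$, contrary to (B). If $r=0$, it makes $\zeta$ constant, contrary to (A). So $G\ge\kappa$ on $\mathcal K$.

Now average $G$ over the stationary law and use (9):

$$\kappa\,P(\mathcal K)\le r^{-2}E\big[q;\ |\Delta|\le4r\big]\le8\delta/r.$$

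This gives $P(r\le|\Delta|\le2r)\le C\delta/r$. For $r=\epsilon$ it also gives $P(|\Delta|\le2\epsilon)\le C\delta/\epsilon$. Summing over dyadic scales yields $1\le C\delta/\epsilon$ and $P(|\Delta|>r)\le C\epsilon/r$. Integrating this tail bound gives $E\Delta^2\le C\delta$. ∎
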